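# A Note on the Exact Minimax Rate for Comparing Two Conditional Modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The wavelet estimator of Bouzebda and Chesneau separates two conditional mode functions when they differ by more than its rate of convergence. This note determines how much smaller a difference can be detected by any method. We consider joint densities on $\mathbb R\times\mathbb R^d$ that satisfy boundedness and curvature conditions, and whose derivative in the response lies in a known, sufficiently large ball of $B^s_{p,q}$, with $6<p\le\infty$ and $\sigma=s-1/p>1$. We find the minimax $L_2$ separation, up to constants, for all large sample sizes, equal or not. For two samples of size $n$, it is the one-sample rate $n^{-2\sigma/(4\sigma+d+6)}$ if and only if $(\sigma-1)(4\sigma+6)\ge(2-\sigma)d$. Otherwise it is polynomially larger: $(n\log n)^{-\sigma^2/(2\sigma+d+3)}$ for $p<\infty$, and $(\log n/n)^{s^2/(2s+d+3)}(\log n)^{-s}$ for $p=\infty$.

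**Keywords:** conditional mode; two-sample testing; minimax lower bound; Besov spaces; wavelets

**MSC:** 62G10; 62G07; 62C20

## 1. Introduction

We begin with the statistical setting. Two independent i.i.d. samples, of sizes $n\le N$, are drawn from densities $f_1$ and $f_2$ of a vector $(Y,X)\in\mathbb R\times\mathbb R^d$. For $x\in D=[0,1]^d$, the conditional mode $\Theta_i(x)$ is the maximizer of $f_i(\cdot\mid x)$. It is a zero of $g_i(\cdot,x)$, where $g_i=\partial_yf_i$. We consider the testing problem

$$\Theta_1=\Theta_2\ \text{ on }D\qquad\text{against}\qquad\|\Theta_1-\Theta_2\|_{L_2(D)}\ge t.\tag{1}$$

The densities need not be equal under the null hypothesis. Fix $\delta\in(0,1)$. The minimax separation $\rho^*_{n,N}$ is the infimum of those $t$ for which some test, possibly randomized, has maximal error probabilities summing to at most $\delta$. The maxima are taken over the class of Section 3.1. We write $N=\infty$ for the one-sample problem, in which $f_2$ is known.

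Kernel estimators of the conditional mode are studied in [1–3]. Bouzebda and Chesneau [4] use the zero of the linear wavelet estimator of $g_i$ from [5], assuming $g_i\in B^s_{p,q}$. For $p=\infty$ and a smooth enough design density, their almost sure rate is $(\log n/n)^{s/(2s+d+3)}$.

Testing can usually go below the rate of estimation [6]. For Hölder densities in $L_2$, the one-sample and two-sample rates agree [7], although they differ for discrete distributions in $\ell_1$ [8]. Problem (1) concerns the values of $g_1$ on an unknown hypersurface. The closest work is therefore on integrals over unknown level sets [9,10], where, given enough smoothness, not knowing the surface costs nothing in rate. We know of no minimax result for (1).

To state our result, put

$$\sigma=s-\frac1p,\qquad A=2\sigma+d+3,\qquad\omega=\frac{2A}{2A-d}\in(1,2),\qquad r_n=n^{-\sigma/A},\tag{2}$$

$$\Lambda=\log\Big(e+\frac{r_N^\sigma}{r_n^\omega}\Big),\qquad h=\begin{cases}r_N\Lambda^{-\sigma/A},&p<\infty,\\ r_N\Lambda^{\sigma/A-1},&p=\infty,\end{cases}\qquad\rho=r_n^\omega+h^\sigma.\tag{3}$$

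Note that $1\le\Lambda\le\log(e+n)$ and $r_N/\Lambda\le h\le r_N$. Under the assumptions of Section 3.1, with $\sigma>1$ and $p>6$, we prove that

$$\rho^*_{n,N}\asymp\rho\qquad\text{uniformly in }n_0\le n\le N\le\infty.$$

For $p=\infty$ and $N=n$, the best possible improvement thus raises the rate of [4] to the power $\min(s,\omega)$, up to logarithms.

The term $h^\sigma$ has the following origin. A bump of width $h$ in $g_1$ may have height $h^\sigma$, and it moves the mode only if the mode lies on it. When the mode cannot be located to within $h$, no test can tell whether this happens.

Several tools are borrowed. Random sign mixtures and quadratic test statistics are due to Ingster [6]. Moment matching comes from [11], its use for Besov balls with $p<\infty$ from [12], and priors with an atom at zero and a gap from [13]. Our truncation of products of wavelet blocks follows the ideas of [14,15]. Section 4 builds on the unbiased estimation of exponentials [11] and on deconvolution kernels [16].

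Section 2 describes the test. Section 3 gives the assumptions and proves both bounds. Section 4 constructs the pilot needed for the exact logarithmic factor, and Section 5 closes with open cases.

## 2. Testing Procedures

Throughout, a prime denotes $\partial_y$. Constants $C$ do not depend on $n$, $N$, $f_1$ or $f_2$.

### 2.1. Multiresolution Analysis

We use a tensor product Daubechies basis of $L_2(\mathbb R^{d+1})$ of class $C^R$, with an integer $R>s+2$. The scaling functions at level $j$ are $\phi_{j,k}$, and $P_j$ is the associated projection.

By drawing Poisson sample sizes, we extract from sample $i$ ten independent Poisson processes of intensity $mf_i$, where $m=n/20$ for $i=1$ and $m=N/20$ for $i=2$. We call them *subsamples*. The extraction fails with probability $o(1)$, which we may ignore. From a subsample with points $Z$, the estimator of [4,5] is

$$\hat g_{i,j}(y,x)=\frac1m\sum_Z\mathcal K_j(y,x;Z),\qquad\mathcal K_j(y,x;z)=-\sum_k\phi_{j,k}(y,x)\,\phi'_{j,k}(z).\tag{4}$$

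Its mean is $P_jg_i$, and it uses only the points within $C2^{-j}$ of $(y,x)$. Since $|\partial_y^l\mathcal K_j|\le C2^{j(d+2+l)}$, for bounded $f_i$ we have

$$\operatorname{Var}\partial_y^l\hat g_{i,j}(y,x)\le C2^{j(d+3+2l)}/m,\qquad l=0,1.\tag{5}$$

The $k$-th cumulant is $m^{1-k}\int(\partial_y^l\mathcal K_j)^kf_i$. Hence, if $m\ge2^{j(d+1)}$, the $k$-th absolute central moment is at most $C_k$ times the power $k/2$ of the bound (5).

### 2.2. Main Test

Let $N<\infty$. Choose integer levels such that

$$H_1=2^{-j_1}\asymp n^{-1/A},\qquad H_2=2^{-j_2}\asymp N^{-1/A},\qquad2^{-\ell\sigma}\asymp h,\qquad2^{-J\sigma}\asymp\rho.$$

For $\sigma>1$ and large $n$, we have $j_1<J$. Put $\ell(j)=\ell+\lfloor(J-j)/2\rfloor$ and $I=[-1,1]$.

Three separate subsamples give the pilots

$$\tilde\Theta(x)=-1+\operatorname{Leb}\{y\in I:\hat g_{2,j_2}(y,x)>0\}$$

and $\tilde\beta_i(x)$, $i=1,2$, defined as the point of $[c,L]$ nearest to $-\hat g'_{i,j_i}(\tilde\Theta(x),x)$. The constants $c$ and $L$ are those of Section 3.1. Let $\mathcal G$ be the $\sigma$-field of these subsamples, and put $\lambda=\tilde\beta_1/\tilde\beta_2$.

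A fourth subsample gives a signed measure $\hat\kappa_x$ on $\mathbb R$ of total mass one, constructed in Section 4. When $\Lambda$ is bounded, the point mass at $\tilde\Theta(x)$ is enough.

With one new subsample from each population, set

$$\hat F_j=\hat g_{1,j}-\lambda\hat g_{2,j},\qquad\hat S_{j_1}=\hat F'_{j_1},\qquad\hat S_j=\hat F'_j-\hat F'_{j-1}\quad(j>j_1).$$

Let $\hat g^*_{2,j}$ be computed from one more subsample, and define

$$\hat V=\hat F_J+\frac1{\tilde\beta_2}\sum_{j=j_1}^J\hat S_j\,\hat g^*_{2,\ell(j)},\qquad\hat W(x)=\int\hat V(y,x)\,\hat\kappa_x(dy).\tag{6}$$

The function $\hat W$ estimates $W(x)=g_1(\Theta_2(x),x)$. The remaining subsamples give an independent copy $\hat W^\circ$. The test rejects when $\langle\hat W,\hat W^\circ\rangle_{L_2(D)}>B\rho^2$, for a large constant $B$.

## 3. Assumptions and Main Results

### 3.1. Assumptions

Let $d\ge1$, $1\le p,q\le\infty$ and $\sigma>1$. Both densities belong to the class of all $f$ that satisfy the following, with $g=\partial_yf$.

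**(A.1)** The functions $f$, $g$ and $g'$ are continuous and bounded by $L$ on $\mathbb R^{d+1}$.

**(A.2)** For $x\in D$, the function $f(\cdot,x)$ is unimodal with mode in $I$, and $g'(\cdot,x)\le-c<0$ on $I$.

**(A.3)** $\|g\|_{B^s_{p,q}}\le L$.

These are uniform versions of the conditions used in [4]. We need no separate condition on the design density, since dividing by it does not move the zero of $g$.

For the lower bound, the class must not be degenerate. Fix a compactly supported $C^\infty$ product density $f_0$ that is unimodal in $y$ and proportional to $2-y^2$ on $I\times D$. Then $\partial_yf_0=-c_0y$ on $I\times D$, with $c_0>0$.

**(A.4)** We have $c<c_0$, and $L$ is larger than the norms of $f_0$ that appear in (A.1) and (A.3).

### 3.2. Main Results

**Theorem 1.** *Suppose that (A.1)–(A.4) hold, with $1\le p\le\infty$ and $\sigma>1$. There are $c_1>0$ and $n_0$ such that $\rho^*_{n,N}\ge c_1\rho$ whenever $n_0\le n\le N\le\infty$.*

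**Proof.** We may work with Poisson samples of intensities $2nf_1$ and $2Nf_2$, since these contain at least $n$ and $N$ points with probability $1-o(1)$. Let $\varepsilon>0$ be small. In this proof, $C$ does not depend on $\varepsilon$.

For each term of $\rho$, we construct two priors that are carried by the respective hypotheses, up to probability $C\varepsilon+o(1)$. It then suffices to show that the two laws of the data satisfy $\mathrm{Hel}^2\le C\varepsilon$. Here $\mathrm{Hel}^2$ is the squared Hellinger distance, which is jointly convex and subadditive over products.

*Step 1: Bumps.* Take an odd $\Psi\in C_c^\infty(-1,1)$ with derivative $1$ on $[-1/2,1/2]$. Take $\eta\in C_c^\infty((0,1)^d)$ with $0\le\eta\le1$ and $\eta=1$ on $[1/4,3/4]^d$. For a dyadic cube $Q\subset D$ of side $b$ and corner $x_Q$, put

$$\eta_Q(x)=\eta\big((x-x_Q)/b\big),\qquad u_Q(y,x)=b\,\Psi(y/b)\,\eta_Q(x).$$

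Then $u_Q'=\eta_Q$ for $|y|\le b/2$, $\int u_Q\,dy=0$, and $\int u_Q^2\le Cb^{d+3}$.

If $\max|a_Q|=o(b)$, the sum $\sum a_Qu_Q$ and its first two $y$-derivatives tend to zero uniformly. For large $n$, adding one or two such sums to $f_0$ therefore gives a density that satisfies (A.1) and (A.2). The Besov norms are controlled by Lemma A2.

Let $\mathcal L_v$ be the likelihood ratio of the Poisson process of intensity $\mu+v$ to that of intensity $\mu$. Then

$$\mathbb E_\mu\,\mathcal L_{v_1}\mathcal L_{v_2}=\exp\Big(\int v_1v_2/\mu\Big).\tag{7}$$

Let $\mathcal Q$ be a family of cubes of side $b$, and let $\zeta_Q$ be independent fair signs. Compare the intensity $nf_0$ with the random intensity $nf_0+2n\varepsilon b^\sigma\sum_{\mathcal Q}\zeta_Qu_Q$. By (7), the $\chi^2$ divergence over one cube is $\cosh\tau-1$, with $\tau\le C\varepsilon^2nb^A$. Since $\min(2,\cosh\tau-1)\le2\tau^2$, the two laws satisfy

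$$\mathrm{Hel}^2\le C\varepsilon^4n^2b^{2A}\,\#\mathcal Q.\tag{8}$$

*Step 2: The term $r_n^\omega$.* Take $b\asymp n^{-2/(2A-d)}$ and $f_2=f_0$. Let $f_1=f_0$ under the null hypothesis. Under the alternative, let $f_1=f_0+\varepsilon b^\sigma\sum\zeta_Qu_Q$, summed over all $b^{-d}$ cubes. Condition (A.3) holds for small $\varepsilon$.

Under the alternative, $\Theta_1=\varepsilon b^\sigma\zeta_Q\eta_Q/c_0$ on $Q$, so the separation is of order $\varepsilon r_n^\omega$. Superposing an independent process of intensity $nf_0$ does not increase the distance in (8). Hence $\mathrm{Hel}^2\le C\varepsilon^4$. This also settles the case $N=\infty$.

*Step 3: An integer with hidden parity.* Fix an integer $k$ with $2k>p+1$, taking $k=1$ if $p=\infty$. Let $m$ be the least odd integer with $m\ge\Lambda$, and put $K=2km\asymp\Lambda$. With $T_m$ the Chebyshev polynomial of degree $m$, define a law on the integers $|\xi|\le K$ by

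$$\pi(\xi)\propto\binom{2K}{K+\xi}\Big(\frac{T_m(\xi/K)}{\xi}\Big)^{2k}.$$

The last factor is a polynomial of degree less than $K$, equal to $(2k)^{-2k}$ at zero. Thus $\pi(\xi)\le\pi(0)(2k/\xi)^{2k}$ for $\xi\ne0$. It follows that $\pi(0)\ge1/C$, and that $\mathbb E|\xi|^p\le C$ if $p<\infty$. A difference of order $2K$ annihilates polynomials of lower degree, so

$$\sum_\xi(-1)^\xi\pi(\xi)\,\xi^l=0,\qquad0\le l\le K.\tag{9}$$

In particular, $\xi$ is even with probability $1/2$.

*Step 4: The priors for the term $h^\sigma$.* Put $K_p=1$ if $p<\infty$, and $K_\infty=K$. Choose dyadic numbers

$$H\asymp\big(K_p^2/(NK)\big)^{1/A},\qquad b\asymp\varepsilon H^\sigma/K_p.$$

Then $b\asymp\varepsilon h$, $Nb^2H^{d+3}\le C\varepsilon^2/K$ and $Kb=o(H)$.

Let $Q$ range over the cubes of side $H$, and draw independent $\xi_Q\sim\pi$. Write $Q'\prec Q$ for the dyadic cubes of side $b$ that tile $x_Q+H[1/4,3/4]^d$. Set

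$$f_2=f_0+c_0b\sum_Q\xi_Qu_Q,\qquad f_1=f_2+\varepsilon b^\sigma\sum_Qe_Q\sum_{Q'\prec Q}\zeta_{Q'}u_{Q'}.\tag{10}$$

The null prior takes $e_Q=\mathbf 1\{\xi_Q\text{ odd}\}$. The alternative prior takes $e_Q=\mathbf 1\{\xi_Q\text{ even}\}$. By Lemma A2, and Markov's inequality when $p<\infty$, condition (A.3) holds with probability at least $1-C\varepsilon$.

On $Q'\prec Q$, we have $\Theta_2=b\xi_Q$. If $\xi_Q$ is odd, this point lies outside the support of $u_{Q'}(\cdot,x)$. Under the null prior, therefore, $g_1(\Theta_2(x),x)=0$ for every $x\in D$, which means $\Theta_1=\Theta_2$.

Under the alternative prior, if $\xi_Q=0$, then $\Theta_2=0$ and $\Theta_1=\varepsilon b^\sigma\zeta_{Q'}\eta_{Q'}/c_0$ on $Q'\prec Q$. With probability $1-o(1)$, such cubes $Q$ form a proportion at least $\pi(0)/2$. Then $\|\Theta_1-\Theta_2\|_2\ge\varepsilon^{1+\sigma}h^\sigma/C$.

*Step 5: The distance between the two laws.* Write

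$$2nf_1=\big[nf_0+2n(f_2-f_0)\big]+\big[nf_0+2n(f_1-f_2)\big].$$

Both brackets are nonnegative for large $n$. We reveal the two corresponding Poisson processes separately, which can only help the test.

The strips $\mathbb R\times Q$ are independent, so fix one of them. Let $\mathsf P_z$ be the joint law of the first process and the second sample when $\xi_Q=z$. It is defined for all real $|z|\le K$. Let $\mathsf G_e$ be the law of the second process when $e_Q=e$. Let $\bar{\mathsf P}_0$ and $\bar{\mathsf P}_1$ be the mixtures of $\mathsf P_\xi$ given that $\xi$ is even and odd, respectively. The laws to be compared are

$$\tfrac12\big(\bar{\mathsf P}_0\otimes\mathsf G_0+\bar{\mathsf P}_1\otimes\mathsf G_1\big)\qquad\text{and}\qquad\tfrac12\big(\bar{\mathsf P}_0\otimes\mathsf G_1+\bar{\mathsf P}_1\otimes\mathsf G_0\big).$$

Let $\Delta$ be the total variation distance between $\bar{\mathsf P}_0$ and $\bar{\mathsf P}_1$. These two laws have a common part of mass $1-\Delta$, which contributes identically to both sides. By convexity, the strip contributes at most $\Delta\,\mathrm{Hel}^2(\mathsf G_0,\mathsf G_1)$.

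The intensity of $\mathsf P_z$ is affine in $z$. By (7), the likelihood ratios of $\mathsf P_{z+t_1}$ and $\mathsf P_{z+t_2}$ to $\mathsf P_z$ have inner product $\exp(t_1t_2\tau_z)$, where $\tau_z\le CNb^2H^{d+3}\le C\varepsilon^2/K$. Differentiating $K$ times in each variable and using the Cauchy–Schwarz inequality gives $\|\partial_z^K\mathsf P_z\|_1\le(K!\,\tau_z^K)^{1/2}$. Taylor's formula and (9) now yield

$$\Delta=\Big\|\sum_\xi(-1)^\xi\pi(\xi)\mathsf P_\xi\Big\|_1\le\frac{K^K}{\sqrt{K!}}\Big(\frac{C\varepsilon^2}K\Big)^{K/2}\le(C\varepsilon)^K.$$

For small $\varepsilon$ we have $b\le r_N$, and so

$$n^2b^{2A-d}\le\big(r_N^\sigma/r_n^\omega\big)^{(2A-d)/\sigma}\le e^{2AK}.$$

Summing over the strips with (8), we obtain $\mathrm{Hel}^2\le C(Ce^{2A}\varepsilon)^K\le C\varepsilon$. ∎

We turn to the upper bound. From now on, $M\ge1$ denotes an *envelope*: a $\mathcal G$-measurable random field on $D$ with $\mathbb E\int_DM^k\le C_k$ for every $k<p$. It may change from line to line and may depend on a resolution level. By Minkowski's inequality, weighted means and quadratic means of such envelopes are again envelopes. Inequalities hold for almost every $x$, which we usually omit from the notation.

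**Lemma 1.** *Under (A.1)–(A.3), we have $|\tilde\Theta-\Theta_2|\le Mr_N$ and, for all $y\in\mathbb R$,*

$$|g_i'(y)+\tilde\beta_i|\le CH_i^{\sigma-1}\big(M+|y-\Theta_2|/r_N\big),\qquad i=1,2.\tag{11}$$

**Proof.** On $I$, the signs of $\hat g_{2,j_2}(y)$ and $g_2(y)$ can differ only where the estimation error is at least $c|y-\Theta_2|$. By Lemma A1(i), the bias is at most $Mr_N$, uniformly in $y$. Hence

$$|\tilde\Theta-\Theta_2|\le Mr_N+\operatorname{Leb}\big\{y\in I:|\hat g_{2,j_2}-P_{j_2}g_2|(y)\ge c|y-\Theta_2|/2\big\}.$$

Apply Minkowski's inequality, and then Markov's inequality with moments of order $2k$. The last term has $L_k(\mathbb P)$ norm at most $\int\min(1,C_kr_N^2/t^2)\,dt\le C_kr_N$. This proves the first claim.

By Lemma A1(i) and (ii),

$$|g_i'(y)-g_i'(\Theta_2)|\le MH_i^{\sigma-1}+C|y-\Theta_2|/H_i,$$

and $r_N\le CH_i^\sigma$. Take $y=\tilde\Theta$, and use Lemma A1(i) and the moment bounds of Section 2.1. This gives $|\hat g'_{i,j_i}(\tilde\Theta)-g_i'(\Theta_2)|\le MH_i^{\sigma-1}$. Since $-g_i'(\Theta_2)\in[c,L]$, the same bound holds for $|\tilde\beta_i+g_i'(\Theta_2)|$, and (11) follows. ∎

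**Theorem 2.** *Suppose that (A.1)–(A.3) hold, with $6<p\le\infty$ and $\sigma>1$. There are $C$ and $n_0$ such that $\rho^*_{n,N}\le C\rho$ whenever $n_0\le n\le N\le\infty$.*

**Proof.** First let $N<\infty$. Let $F_j$, $S_j$ and $V$ be the conditional means of $\hat F_j$, $\hat S_j$ and $\hat V$ given $\mathcal G$. Put

$$F=g_1-\lambda g_2,\qquad t=\Theta_2-y,\qquad w=M+|t|/h,\qquad\alpha=\min(\sigma,\omega).$$

Note that $F(\Theta_2)=W$, $h^\alpha\le\rho$ and $h2^J\le C$.

*Step 1: Approximation.* We claim that, for all real $y$,

$$|V(y)-W|\le C\rho\,w^3.\tag{12}$$

We have $F'=(g_1'+\tilde\beta_1)-\lambda(g_2'+\tilde\beta_2)$ and $g_2(\Theta_2)=0$. Thus (11) and Lemma A1(i) give

$$|F'(y)|\le CH_1^{\sigma-1}w,\qquad|S_j(y)|\le C2^{-j(\sigma-1)}w,\qquad|g_2(y)-\tilde\beta_2t|\le ChH_2^{\sigma-1}w^2.\tag{13}$$

With Lemma A1(iii), this implies

$$\big|W-F(y)-F'(y)g_2(y)/\tilde\beta_2\big|\le C\big(h^\alpha+h(H_1H_2)^{\sigma-1}\big)w^3.$$

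Since $r_n\le\rho^{1/\omega}$, $h\le\rho^{1/\alpha}$ and $r_N\le\Lambda h$, we have

$$h(H_1H_2)^{\sigma-1}\le C\Lambda\rho^{\gamma},\qquad\gamma=\frac1\alpha+\Big(1-\frac1\sigma\Big)\Big(\frac1\alpha+\frac1\omega\Big).$$

Here $\gamma>1$, because $1/\alpha+1/\omega>1$ and $\sigma\ge\alpha>1$. As $\rho\le2r_n$, it follows that $\Lambda\rho^\gamma\le C\rho$.

It remains to bound the truncation error

$$F+\frac{F'g_2}{\tilde\beta_2}-V=(F-F_J)+\frac1{\tilde\beta_2}\Big[(F'-F_J')g_2+\sum_{j=j_1}^JS_j\,\big(g_2-P_{\ell(j)}g_2\big)\Big].$$

By Lemma A1(i), (13) and $|g_2(y)|\le L|t|$, its absolute value is at most

$$C\rho\,w^2\Big(1+h2^J\sum_{k=0}^{J-j_1}2^{k(\sigma/2-1)}\Big).$$

For $\sigma<2$, the last factor is bounded. For $\sigma\ge2$, we have $2^{-J}\asymp H_1^\omega$, $h\le CH_1^\sigma$ and $2^{J-j_1}\le C/H_1$. The factor is then at most $1+CJH_1^{1+\sigma/2-\omega}\le C$. This proves (12).

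*Step 2: Bias.* Proposition 1 below, whose proof does not use the present theorem, provides $\hat\kappa_x$ for any fixed $\varepsilon>0$. With $\kappa_x=\mathbb E(\hat\kappa_x\mid\mathcal G)$, it gives

$$\int w^k\,d|\kappa_x|\le CM^k,\qquad\mathbb E\Big[\Big(\int w^k\,d|\hat\kappa_x|\Big)^2\,\Big|\,\mathcal G\Big]\le Ce^{2\varepsilon\Lambda}M^{2k},\qquad0\le k\le3.\tag{14}$$

The total mass is one, so $\mathbb E\hat W-W=\mathbb E\int(V-W)\,d\kappa_x$. By (12), (14) and $p>6$,

$$\|\mathbb E\hat W-W\|_2\le C\rho.\tag{15}$$

*Step 3: Fluctuations.* For a random field $U$ on $D$, let

$$\nu(U)^4=\iint\operatorname{Cov}\big(U(x_1),U(x_2)\big)^2\,dx_1\,dx_2.$$

This $\nu$ is a seminorm, being the Schatten 4-norm of the map $v\mapsto\langle U-\mathbb EU,v\rangle$ from $L_2(D)$ to $L_2(\mathbb P)$. If the covariance vanishes for $|x_1-x_2|>b$, Young's inequality gives

$$\nu(U)\le Cb^{d(1/2-1/k)}\big\|(\mathbb EU^2)^{1/2}\big\|_{L_k(D)},\qquad2\le k\le4.\tag{16}$$

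Decompose $\hat W=W+U_0+U_1+\sum_j(U_{2,j}+U_{3,j})$, where the four fields are the integrals against $\hat\kappa_x$ of

$$V-W,\qquad\hat F_J-F_J,\qquad(\hat S_j-S_j)\,\hat g^*_{2,\ell(j)}/\tilde\beta_2,\qquad S_j\big(\hat g^*_{2,\ell(j)}-P_{\ell(j)}g_2\big)/\tilde\beta_2.$$

The field $U_0$ has dependence range $Cn^{-1/(2A)}$. Use (12), (14) and (16), with $k>2$ such that $3k<p$. We obtain $\nu(U_0)\le Cn^{-c_2}e^{\varepsilon\Lambda}\rho$, where $c_2>0$ does not depend on $\varepsilon$. Fix $\varepsilon=\min(c_2,1/4)$. Then $\nu(U_0)\le C\rho$.

In each remaining field, condition on all subsamples except those in its centered factor. This shows that the covariances of $U_1$, $U_{2,j}$ and $U_{3,j}$ vanish beyond the distances $C2^{-J}$, $C2^{-j}$ and $C2^{-\ell(j)}$, respectively. We apply (16) with $k=4$, together with (5) and (14). First,

$$\nu(U_1)\le Ce^{\varepsilon\Lambda}\nu_0,\qquad\text{where }\nu_0=n^{-1/2}2^{J(d+6)/4}.$$

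Next, $2^{\ell(d+3)}/N\asymp h^2(r_N/h)^{A/\sigma}\le h^2\Lambda^A$. Hence $\hat g^*_{2,\ell(j)}(y)$ has standard deviation at most $Ch\Lambda^A2^{(J-j)(d+3)/4}$. Its mean is at most $Chw$ in absolute value. Therefore

$$\nu(U_{2,j})\le Ce^{\varepsilon\Lambda}\,2^{-jd/4}\Big(\frac{2^{j(d+5)}}n\Big)^{1/2}h\Lambda^A2^{(J-j)(d+3)/4}\le Ce^{\varepsilon\Lambda}\Lambda^A\nu_0\,2^{-7(J-j)/4}.$$

Finally, by (13),

$$\nu(U_{3,j})\le Ce^{\varepsilon\Lambda}\,2^{-\ell(j)d/4}\,2^{-j(\sigma-1)}\big(2^{\ell(j)(d+3)}/N\big)^{1/2}.$$

If $\ell(j)\le J$, this is at most $Ce^{\varepsilon\Lambda}2^{-j(\sigma-1)}\nu_0$. Otherwise $\ell(j)>j$, and the bound obtained for $U_{2,j}$ applies, because $2^{-j(\sigma-1)}\le C(2^{j(d+5)}/n)^{1/2}$ for $j\ge j_1$.

By (3), $\rho/r_n^\omega\ge e^{\Lambda/2}/C$. Since $2A-d>4\sigma$,

$$\nu_0\asymp\rho\,\big(\rho/r_n^\omega\big)^{-(2A-d)/(4\sigma)}\le C\rho\,e^{-\Lambda/2}.$$

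Summing all the bounds gives $\nu(\hat W)\le C\rho\,(1+\Lambda^Ae^{-\Lambda/4})\le C\rho$.

*Step 4: The test.* The statistic has mean $\|\mathbb E\hat W\|_2^2$ and variance at most $\nu(\hat W)^4+2\nu(\hat W)^2\|\mathbb E\hat W\|_2^2$. Under the null hypothesis, $W=0$. In general, (A.2) gives $|W|\ge c|\Theta_1-\Theta_2|$.

By (15) and Chebyshev's inequality, the error of the first kind is at most $\delta/3$ for large $B$. The same holds for the error of the second kind once $\|\Theta_1-\Theta_2\|_2\ge C\rho$ with $C$ large.

If $N=\infty$, take $\hat W(x)=\hat g_{1,J}(\Theta_2(x),x)$. Lemma A1(i) gives (15), and (16) gives $\nu(\hat W)\le C\nu_0\le C\rho$. The same argument concludes the proof. ∎

**Remark 1.** Under the assumptions of both theorems, the rates for $N=n$ are as follows. The condition $\sigma\ge\omega$ is equivalent to $(\sigma-1)(4\sigma+6)\ge(2-\sigma)d$.

| Range | Order of $\rho^*_{n,n}$ |
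|---|---|
| $\sigma\ge\omega$, $\ 6<p\le\infty$ | $n^{-2\sigma/(4\sigma+d+6)}$ |
| $1<\sigma<\omega$, $\ 6<p<\infty$ | $(n\log n)^{-\sigma^2/A}$ |
| $1<\sigma<\omega$, $\ p=\infty$ | $(\log n/n)^{\sigma^2/A}(\log n)^{-\sigma}$ |

The transition occurs near $\sigma=1.09$ for $d=1$ and near $\sigma=1.46$ for $d=10$. It tends to $2$ as $d\to\infty$.

**Remark 2.** Under the same assumptions, the one-sample rate is attained if and only if $N\gtrsim n^{\omega/\sigma}$. The factor $\Lambda$ describes the whole transition.

**Remark 3.** All densities in the proof of Theorem 1 are $C^\infty$ and have the same $X$-marginal, so knowing the design does not help. Theorem 1 also shows that no estimator of $\|\Theta_1-\Theta_2\|_2$ has maximal mean absolute error $o(\rho)$, since thresholding it would give a better test.

## 4. On a Signed Pilot: The Exact Logarithmic Factor

The pilot $\tilde\Theta$ has accuracy $r_N$. The proof of Theorem 2 needs accuracy $h$, but only for the mean of $\hat\kappa_x$, and it tolerates a variance factor $e^{2\varepsilon\Lambda}$. The next result makes this exchange. For a signed measure $\kappa$, write $\|\kappa\|_\theta=\int(1+|y-\theta|/h)^3\,|\kappa|(dy)$.

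**Proposition 1.** *Suppose that (A.1)–(A.3) hold, with $\sigma>1$, and let $\varepsilon>0$. For large $n$, one can construct signed measures $\hat\kappa_x$ of total mass one from the pilots and one further subsample, using only observations with $|X-x|\le Cn^{-1/(2A)}$, such that*

$$|\theta(x)-\Theta_2(x)|\le Mh,\qquad\big\|\mathbb E(\hat\kappa_x\mid\mathcal G)\big\|_{\theta(x)}\le C,\qquad\mathbb E\big(\|\hat\kappa_x\|_{\theta(x)}^2\mid\mathcal G\big)\le Ce^{2\varepsilon\Lambda}$$

*for some $\mathcal G$-measurable $\theta$. In particular, (14) holds.*

**Proof.** Put $\mu=P_\ell g_2(\tilde\Theta)/\tilde\beta_2$ and $\theta=\tilde\Theta+\mu$. By Lemma A1(i), Lemma 1 and $|g_2'|\le L$,

$$|\theta-\Theta_2|\le Mh+Ch\,\Lambda M\min\big(1,MH_2^{\sigma-1}\big).$$

Given $k<p$, choose $a\in(0,1)$ with $k(1+a)<p$. The last term is at most $Ch\,\Lambda H_2^{a(\sigma-1)}M^{1+a}\le ChM^{1+a}$. This proves the first bound. In the rest of the proof, $x$ is fixed and expectations are conditional on $\mathcal G$.

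*Step 1: Unbiased exponentials.* Let $j_*=0$ if $p<\infty$, and $j_*=\lfloor\sigma^{-1}\log_2\Lambda\rfloor$ if $p=\infty$. Put $\ell_0=\ell-j_*$. In both cases, (3) gives

$$2^{\ell_0(d+3)}/N\asymp h^2\Lambda,\qquad2^{-\ell_0}\le C(\Lambda/N)^{1/A}\le Cn^{-1/(2A)}.$$

Define

$$a_0=\mathcal K_{\ell_0}(\tilde\Theta,x;\cdot)/\tilde\beta_2,\qquad a_j=(\mathcal K_{\ell_0+j}-\mathcal K_{\ell_0+j-1})(\tilde\Theta,x;\cdot)/\tilde\beta_2\quad(1\le j\le j_*).$$

The numbers $\mu_j=\int a_jf_2$ sum to $\mu$. If $j\ge1$, then $p=\infty$, and Lemma A1(i) gives $|\mu_j|\le Ch\Lambda2^{-j}$.

Thin the subsample into independent Poisson processes $\mathcal Z_j$ of intensities $m_jf_2$, with $m_j=2^{-j-1}N/20$. For complex $u$, let

$$\Phi_j(u)=\prod_{Z\in\mathcal Z_j}\big(1+\mathrm iu\,a_j(Z)/m_j\big).$$

The Poisson product formula gives

$$\mathbb E\Phi_j(u)=e^{\mathrm iu\mu_j},\qquad\mathbb E\big|e^{-\mathrm iu\mu_j}\Phi_j(u)\big|^2=e^{|u|^2v_j},\qquad v_j=\frac1{m_j}\int a_j^2f_2\le Ch^2\Lambda2^{j(d+4)}.\tag{17}$$

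*Step 2: Truncation at the finer levels.* Let $\tau\in(0,1)$ be small, and put $u_0=2\tau/h$. Below, $C$ and $C_1$ do not depend on $\tau$. For $|u|\le u_0$ and $j\ge1$, we have $|u\mu_j|\le C_1\tau\Lambda2^{-j}$. Let $\Phi_j^\flat$ be the Taylor polynomial of $\Phi_j$ at zero of degree $k_j=\lceil10C_1\tau\Lambda2^{-j}\rceil$. Set

$$\Phi=\Phi_0\prod_{j=1}^{j_*}\Phi_j^\flat,\qquad\Xi(u)=e^{-\mathrm iu\mu}\Phi(u).$$

We claim that, for $|u|\le u_0$,

$$|\mathbb E\,\Xi(u)|\le C_\tau,\qquad\mathbb E|\Xi(u)|^2\le C_\tau e^{C\tau\Lambda}.\tag{18}$$

Both expectations factor over $j$. The factor $j=0$ is covered by (17).

For $|z|\le k/10$, we have

$$\Big|e^{-z}\sum_{l\le k}\frac{z^l}{l!}-1\Big|\le\frac{e^{2|z|}|z|^{k+1}}{(k+1)!}\le2^{-k}.$$

Thus $|\mathbb E\,\Xi(u)|\le\prod_j(1+2^{-k_j})$. This is at most $C_\tau$, since $k_j\ge10C_1\tau2^{j_*-j}$.

For the second moment, apply Cauchy's formula on the circle of radius $u_j=2^{-j(d+5)}u_0$. By (17), the coefficient of $u^l$ in $\Phi_j$ has $L_2(\mathbb P)$ norm at most $u_j^{-l}\exp(C\tau\Lambda2^{-j})$. Hence

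$$\big\|e^{-\mathrm iu\mu_j}\Phi_j^\flat(u)\big\|_{L_2(\mathbb P)}\le2\cdot2^{j(d+5)k_j}\exp(C\tau\Lambda2^{-j}).$$

The product over $j$ is at most $\exp(C\tau\Lambda+Cj_*^2)$, and $Cj_*^2\le\tau\Lambda+C_\tau$. This proves (18).

*Step 3: Fourier inversion.* Fix a real even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Define $\hat\kappa_x$ by

$$\int e^{\mathrm iuy}\,\hat\kappa_x(dy)=\chi(hu/\tau)\,e^{\mathrm iu\tilde\Theta}\,\Phi(u),\qquad u\in\mathbb R.$$

This measure is real, has total mass one, and uses only the permitted observations. Its image under $y\mapsto(y-\theta)/h$ has a density $\psi$ whose Fourier transform is $\chi(v/\tau)\,\Xi(v/h)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|\hat\kappa_x\|_\theta^2\le C\int(1+|t|)^8\psi(t)^2\,dt\le C\sum_{l=0}^4\int\big|\partial_v^l\big[\chi(v/\tau)\,\Xi(v/h)\big]\big|^2\,dv.$$

Apply Cauchy's formula on circles of radius $\tau$ around the points $v\in[-\tau,\tau]$. By (18), the right side has expectation at most $C_\tau e^{C\tau\Lambda}$. The same argument, applied to $\mathbb E\,\Xi$, bounds the norm of the mean measure by $C_\tau$. It remains to choose $\tau$ with $C\tau\le2\varepsilon$.

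Finally, (14) follows from $w\le M(1+|y-\theta|/h)$. ∎

## 5. Conclusions

Under (A.1)–(A.4), with $p>6$ and $s>1+1/p$, the smallest detectable difference between two conditional modes is of exact order $r_n^\omega+h^\sigma$. The first term is the cost of testing against a known mode function. The second is the cost of not knowing where the common mode lies, and its logarithmic factor differs between $p<\infty$ and $p=\infty$.

Three questions are left open. For $p\le6$, only the lower bound is proved. The range $s\le1+1/p$ is not treated. The test uses the parameters of the class, and the cost of adapting to them is not determined.

## Appendix A. Besov Spaces

For $0<s<R$, we use the norm

$$\|g\|_{B^s_{p,q}}=\|P_0g\|_p+\big\|\big(2^{js}\|(P_{j+1}-P_j)g\|_p\big)_{j\ge0}\big\|_{\ell_q}.$$

If $b_j$ is the sequence of wavelet coefficients at level $j$, then $\|(P_{j+1}-P_j)g\|_p\asymp2^{j(d+1)(1/2-1/p)}\|b_j\|_{\ell_p}$. This quantity is also at most $C\min(\|g\|_p,2^{-jR}\|g\|_{W_p^R})$. See [17] for these facts.

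**Lemma A1.** *Assume (A.1) and (A.3). Let $j\ge0$, $0<h\le1$, and $1<\alpha<2$ with $\alpha\le\sigma$. There is a deterministic $M$ with $\|M\|_{L_p(D)}\le C$ such that, for almost every $x\in D$ and all $y,t\in\mathbb R$:*

*(i) $|\partial_y^l(P_jg-g)(y,x)|\le M(x)2^{-j(\sigma-l)}$ for $l=0,1$;*

*(ii) $|(P_jg)''(y,x)|\le C2^j$;*

*(iii) $|g(y+t,x)-g(y,x)-tg'(y,x)|\le M(x)h^\alpha(1+|t|/h)^2$.*

**Proof.** For $l\le2$, the supremum over $y$ of $|\partial_y^l(P_{k+1}-P_k)g(y,x)|$ is at most $C2^{k(l+(d+1)/2)}$ times the largest absolute coefficient among the level $k$ wavelets whose support meets $\mathbb R\times\{x\}$. Its $L_p$ norm in $x$ is therefore at most

$$C2^{k(l+(d+1)/2-d/p)}\|b_k\|_{\ell_p}\le C2^{-k(\sigma-l)}.$$

Since $P_kg\to g$ pointwise, summing over $k\ge j$ gives (i).

The projection $P_j$ is a tensor product. Its $x$-factor is bounded on $L_\infty$. Its $y$-factor reproduces constants, and the second derivative of its kernel has $L_1$ norm at most $C2^{2j}$ and support of length at most $C2^{-j}$. Together with $|g'|\le L$, this gives (ii).

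For (iii), choose $k$ with $2^{-k}\asymp h$. By (i), the part $g-P_kg$ contributes at most $M(h^\sigma+|t|h^{\sigma-1})$. Summing the bounds for $l=2$ over the levels below $k$ gives $|(P_kg)''|\le Mh^{\alpha-2}$. So $P_kg$ contributes at most $Mh^{\alpha-2}t^2$. ∎

**Lemma A2.** *For distinct dyadic cubes $Q$ of side $b\le1$, let $a=(b^d\sum|a_Q|^p)^{1/p}$, or $a=\max|a_Q|$ if $p=\infty$. Then $\|\sum a_Qu_Q'\|_{B^s_{p,q}}\le Cab^{-\sigma}$.*

**Proof.** The supports are disjoint, so the sum has $L_p$ norm at most $Cab^{1/p}$ and $W_p^R$ norm at most $Cab^{1/p-R}$. Its Besov norm is thus at most

$$Cab^{1/p}\sum_{j\ge0}2^{js}\min\big(1,(2^jb)^{-R}\big)\le Cab^{1/p-s}.\qquad∎$$
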